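\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\VR}{\mathbf{R}}
\newcommand{\VC}{\mathbf{C}}
\newcommand{\VN}{\mathbf{N}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\Csf}{\mathsf{C}}
\newcommand{\Usf}{\mathsf{U}}
\newcommand{\Esf}{\mathsf{E}}
\newcommand{\Psf}{\mathsf{P}}
\newcommand{\Ca}{\mathcal{A}}
\newcommand{\Cb}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ce}{\mathcal{E}}
\newcommand{\Cg}{\mathcal{G}}
\newcommand{\Ch}{\mathcal{H}}
\newcommand{\Cj}{\mathcal{J}}
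\newcommand{\Cs}{\mathcal{S}}
\newcommand{\Ct}{\mathcal{T}}
\newcommand{\Cz}{\mathcal{Z}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Real}{Re}

\title{Convergent Taylor-like topological expansions with multiple holes and their optimal universal radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sturm recently expanded tracking functionals to second order in the volumes of several small balls, for a jump of the source term in dimensions two and three. We continue this expansion to a convergent series in the independent hole sizes $\eps_1,\dots,\eps_n$, with logarithmic factors in even dimensions. The state solves $-\Div(\beta_\Omega\nabla u)+\gamma_\Omega u=f_\Omega$ with two-valued coefficients in any dimension $d\ge2$, and the holes are scaled measurable subsets of the unit ball. The cost is quadratic tracking on the boundary, or in the interior with a target that satisfies an analyticity condition around the holes.

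Suppose that the holes are centred in disjoint one-phase balls of radii $R_i$. Unless $\gamma_\Omega=0$ or only the source jumps, suppose also that these balls have small total volume. Then the series converges for $\eps_i<\theta R_i$, where $\theta\le1$ is any number with $\theta^d(d-1)|\kappa-1|<\kappa+d-1$ for the conductivity contrasts $\kappa$ of the holes. The constant in the remainder estimate does not depend on the number, shapes or positions of the holes.

The resulting upper limit for $\theta$ cannot be raised in general. In particular, under the above assumptions the series for spherical holes converges until they touch each other, the interface or the boundary if $d=2$, or if $d\ge3$ and $\kappa<2(d-1)/(d-2)$. Above this threshold it can diverge earlier.
\end{abstract}

\tableofcontents

\section{Introduction}

We consider the tracking functionals
\begin{equation}\label{eq:costs}
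J_1(\Omega)=\int_\Dsf(u_\Omega-u_r)^2\,dx,\qquad J_2(\Omega)=\int_{\Gamma_N}(u_\Omega-u_r)^2\,dS,
\end{equation}
where $\Omega\subset\Dsf\subset\VR^d$, $d\ge2$, and the state $u_\Omega$ is given by
\begin{equation}\label{eq:state}
\left\{\begin{alignedat}{2}
-\Div(\beta_\Omega\nabla u_\Omega)+\gamma_\Omega u_\Omega&=f_\Omega&&\quad\text{in }\Dsf,\\
u_\Omega&=g&&\quad\text{on }\Gamma,\\
\beta_\Omega\partial_nu_\Omega&=h&&\quad\text{on }\Gamma_N.
\end{alignedat}\right.
\end{equation}
The coefficients take constant values $(\beta_1,\gamma_1,f_1)$ in $\Omega$ and $(\beta_2,\gamma_2,f_2)$ in $\Dsf\setminus\Omega$. A \emph{hole} is a set in which the two phases are exchanged. We ask how $J_1$ and $J_2$ depend on the sizes $\eps_1,\dots,\eps_n$ of $n$ holes that are inserted at the same time.

The leading term is the topological derivative of \cite{SZ,GGM}; see also the monograph \cite{NS}. Second order terms with several holes were derived for impedance tomography in \cite{HLN} and for an inverse source problem in \cite{CLN}. Our starting point is the work of Sturm \cite{St}. For $\beta_1=\beta_2=1$, $\gamma_1=\gamma_2$, $d\in\{2,3\}$ and a fixed number of balls with fixed centres, he obtains an expansion with remainder $o(|B_{\eps_1}|^2+\dots+|B_{\eps_n}|^2)$. It follows from an abstract theorem that iterates the expansion for one hole \cite[Theorem~2.10]{St}. Jumps of $\beta_\Omega$ and $\gamma_\Omega$ are left open there.

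Asymptotic expansions of higher order are known in several settings. Ammari and Kang \cite{AK} expand the potential in the presence of finitely many conductivity inclusions. Baumann, Gangl and Sturm \cite{BGS} expand tracking functionals to all orders for one source inclusion in dimensions two and three. Nieves \cite{Ni} approximates the state for large clusters of inclusions.

Convergent series are provided by the functional analytic approach of Lanza de Cristoforis and his collaborators \cite{DLM,AL} and by the layer potential analysis of Feppon and Ammari \cite{FA}. These results concern a fixed geometry and sufficiently small sizes. For planar conductivity problems, Mityushev \cite{Mi} shows that the generalized Schwarz method and the series in the \emph{contrast} converge for all non-overlapping inclusions, and he derives series in the radius for disks.

Here we determine how large the holes may be, in any dimension and independently of their number and shape. To our knowledge this has not been done before. We borrow two ideas. Each hole is replaced by a Dirichlet-to-Neumann map on a fixed surrounding sphere, as in the truncation method of \cite{GGM}, and $\eps^d\ln\eps$ is treated as an independent variable, as in \cite{DLM,AL}. The main new step is to show that the principal part of this map keeps a positive real part when the size of the hole is \emph{complex} and lies in an explicit disc. Positivity is preserved when the holes are put together, so their interactions never have to be estimated.

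\paragraph{Key contributions}
\begin{itemize}
\item An abstract theorem turns two properties of single holes into a convergent series for any number of holes (Theorem~\ref{thm:abstract}).
\item These properties are verified for \eqref{eq:state} with measurable hole shapes, under the assumptions listed below (Theorem~\ref{thm:main}).
\item The radius obtained is the best one valid for all data, and it has a contrast threshold when $d\ge3$ (Corollary~\ref{cor:touch} and Theorem~\ref{thm:sharp}).
\end{itemize}

\subsection{Overview of the results}

\subsubsection{A convergent series with multiple holes}

Let $\Omega_\eps$ arise from an open set $\Omega$ by inserting holes $x_i+\eps_i\omega_i$, where the $\omega_i$ are measurable subsets of the unit ball. Choose disjoint balls $B_{R_i}(x_i)\subset\Dsf\setminus\partial\Omega$ and let $\Usf$ be their union. Let $\kappa_i\in\{\beta_1/\beta_2,\beta_2/\beta_1\}$ be the conductivity inside the $i$-th hole divided by the conductivity around it, and put
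\begin{equation}\label{eq:q}
q:=\max_i\frac{(d-1)|\kappa_i-1|}{\kappa_i+d-1},\qquad
\gamma_*:=\begin{cases}0&\text{if }\beta_1=\beta_2\text{ and }\gamma_1=\gamma_2,\\ \max(\gamma_1,\gamma_2)&\text{otherwise.}\end{cases}
\end{equation}
Let $\theta\in(0,1]$ satisfy $q\theta^d<1$. Assume that $\gamma_*|\Usf|^{1/d}$ is small, which is no restriction if $\gamma_*=0$. For $J_1$, assume that $u_r$ belongs to a Hardy-type space of analytic functions on each ball (Definition~\ref{def:H}). Then, for $J\in\{J_1,J_2\}$,
\begin{equation}\label{eq:series}
J(\Omega_\eps)=J(\Omega)+\sum_{\nu\in\VN_0^n\setminus\{0\}}\eps_1^{\nu_1}\cdots\eps_n^{\nu_n}\,P_\nu(\ln\eps_1,\dots,\ln\eps_n)\qquad\text{for }0<\eps_i<\theta R_i,
\end{equation}
with polynomials $P_\nu$. The series converges absolutely, at a geometric rate that depends only on $\theta$ and the ratios $\eps_i/R_i$. Its terms of degree at most $2d$ form the second order expansion. For the equation of \cite{St} we have $q=\gamma_*=0$, so $\theta=1$ is allowed and no smallness is needed. For that equation Corollary~\ref{cor:rough} also treats arbitrary targets in $L^2(\Dsf)$.

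\subsubsection{The optimal radius}

The supremum of the admissible values of $\theta$ is
\[
\theta_*=\min\{1,q^{-1/d}\}.
\]
For $\theta>1$ the holes could overlap. If $q>1$ and $\theta_*<\theta<1$, we give an example for $J_2$, with one spherical hole and $\gamma_*=0$, in which \eqref{eq:series} diverges at $\eps_1=\theta R_1$. In this sense $\theta_*$ is the optimal universal radius.
\begin{itemize}
\item For $d=2$ we have $\theta_*=1$ for every contrast.
\item For $d\ge3$ we have $\theta_*=1$ exactly when all $\kappa_i\le2(d-1)/(d-2)$.
\item For $d=3$ the threshold is $4$, and $\theta_*$ decreases to $2^{-1/3}$ as the contrast tends to infinity.
\end{itemize}

\paragraph{Notation}
The set $\Dsf$ is a bounded Lipschitz domain, $\Gamma\subset\partial\Dsf$ is relatively open and $\Gamma_N=\partial\Dsf\setminus\Gamma$. We assume $\beta_1,\beta_2>0$ and $\gamma_1,\gamma_2\ge0$, with $\gamma_1,\gamma_2>0$ if $\Gamma=\emptyset$. Further, $g\in H^1(\Dsf)$, $h\in L^2(\Gamma_N)$, and $u_r$ lies in $L^2(\Dsf)$ for $J_1$ and in $L^2(\Gamma_N)$ for $J_2$. The form
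\[
\fa(v,\varphi):=\int_\Dsf\beta_\Omega\nabla v\cdot\nabla\varphi+\gamma_\Omega v\varphi\,dx
\]
is then coercive on $H^1_\Gamma(\Dsf)$, the space of $H^1$ functions vanishing on $\Gamma$, uniformly over all measurable $\Omega$. We write $J(\Omega)=\Cj(u_\Omega)$. The adjoint state $p_\Omega\in H^1_\Gamma(\Dsf)$ solves $\fa(\varphi,p_\Omega)=-\Cj'(u_\Omega)\varphi$ for all $\varphi\in H^1_\Gamma(\Dsf)$. Bilinear forms and polynomials such as $\Cj$ are extended to complex-valued functions without conjugation.

We denote by $B$ the unit ball, by $S$ its boundary, and put $B_\eps=\eps B$. Unless stated otherwise, constants depend only on $\Dsf$, $\Gamma$, $\theta$ and the six numbers $\beta_j,\gamma_j,f_j$.

\section{Topological derivatives and holomorphic dependence on several holes}

\subsection{Configurations and iterated topological derivatives}

\begin{definition}
Let $\Omega\subset\Dsf$ be open. A \emph{configuration} consists of pairwise disjoint open balls $\Csf_i=B_{R_i}(x_i)\subset\Dsf\setminus\partial\Omega$, called \emph{cells}, and measurable sets $\omega_i\subset B$, $i=1,\dots,n$. For $0\le\eps_i<R_i$ we set
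\[
\Omega_\eps:=\Omega\,\triangle\bigcup_i(x_i+\eps_i\omega_i),\qquad s_i:=\frac{\eps_i}{R_i},\qquad T_i(x):=x_i+R_ix,\qquad\Usf:=\bigcup_i\Csf_i,
\]
where $\triangle$ is the symmetric difference.
\end{definition}

The cells may touch each other, $\partial\Omega$ and $\partial\Dsf$.

\begin{definition}\label{def:DkJ}
For a function $j$ of $\eps$ let $\delta_ij:=j-j|_{\eps_i=0}$. Let $i_1,\dots,i_k$ be distinct indices whose shapes have positive measure, and set all other sizes to zero. We define
\[
D^kJ(\Omega)(x_{i_1},\dots,x_{i_k}):=\lim_{\eps_{i_k}\searrow0}\cdots\lim_{\eps_{i_1}\searrow0}\frac{\delta_{i_k}\cdots\delta_{i_1}J(\Omega_\eps)}{|\eps_{i_1}\omega_{i_1}|\cdots|\eps_{i_k}\omega_{i_k}|}.
\]
\end{definition}

For balls and $k=1,2$ these are the topological derivative and the off-diagonal entries of the topological Hessian of \cite{St}.

\subsection{Two spaces of analytic functions}

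Fix $\theta\in(0,1]$ and let $\Cz:=\{(s,\lambda)\in\VC^2:|s|<\theta,\ |\lambda|<1\}$. Note that $(s,s^d\ln s)\in\Cz$ for $0<s<\theta$.

\begin{definition}
Let $X$ be a complex Banach space. A function $(0,\theta)\to X$ belongs to $\Ca(X)$ if it has the form $s\mapsto\Phi(s,s^d\ln s)$ with $\Phi:\Cz\to X$ bounded and holomorphic. For odd $d$ we require that $\Phi$ does not depend on $\lambda$. The norm is $\sup_\Cz\|\Phi\|$. We call the function \emph{log-free} if $\Phi$ does not depend on $\lambda$, and \emph{even} if $\Phi(-s,\lambda)=\Phi(s,\lambda)$.
\end{definition}

The functions $s^{j+dk}\ln^ks$ form an asymptotic scale as $s\searrow0$. Hence $\Phi$ is unique, and we identify the function with $\Phi$. We omit $X$ when it is clear. Products and Neumann series can be formed in $\Ca$, and
\begin{equation}\label{eq:monomial}
\|s^j\ln^ks\|_\Ca\le1\qquad\text{for integers }j\ge dk\ge0,\text{ where }k=0\text{ if $d$ is odd.}
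\end{equation}
We also use that a bounded family of operators between Hilbert spaces is holomorphic if its matrix entries are.

\begin{definition}\label{def:H}
The Hilbert space $\Ch$ consists of all series $e=\sum_{j\ge0}e_j$ on $B$, with $e_j$ a homogeneous polynomial of degree $j$, such that $\|e\|_\Ch^2:=\sum_j\|e_j\|_{L^2(S)}^2<\infty$.
\end{definition}

Hilbert's inequality $\sum_{j,k\ge0}a_ja_k/(j+k+1)\le\pi\sum_ja_j^2$ gives $\|e\|^2_{L^2(B)}\le\pi\|e\|_\Ch^2$. Applied to $\sum_js^je_j$, this shows that
\begin{equation}\label{eq:dilation}
s\mapsto e(s\,\cdot)\text{ is a log-free element of }\Ca(L^2(B))\text{ with norm at most }\sqrt\pi\,\|e\|_\Ch.
\end{equation}
If $u_r$ extends holomorphically to $\{z\in\VC^d:|z-x_i|<R_i\}$ and is bounded there by $K$, then Parseval's identity gives $\|u_r\circ T_i\|_\Ch^2\le|S|K^2$. Thus every polynomial or entire target satisfies $u_r\circ T_i\in\Ch$, with a bound independent of the configuration.

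\subsection{Abstract passage from one hole to many}

For $v\in H^1(\Csf_i)$ let $v^{\eps},v^0\in v+H^1_0(\Csf_i)$ solve the differential equation in \eqref{eq:state} on $\Csf_i$, for the sets $\Omega_\eps$ and $\Omega$ respectively. Both depend affinely on $v$. We define a bilinear form $\fb_i$ and a linear form $\fl_i$ on $H^1(\Csf_i)$ by
\begin{align}\label{eq:def_b}
\begin{split}
\fb_i(s_i;v,\varphi)+\fl_i(s_i;\varphi):={}&\int_{\Csf_i}\beta_{\Omega_\eps}\nabla v^\eps\cdot\nabla\varphi+(\gamma_{\Omega_\eps}v^\eps-f_{\Omega_\eps})\varphi\,dx\\
&-\int_{\Csf_i}\beta_\Omega\nabla v^0\cdot\nabla\varphi+(\gamma_\Omega v^0-f_\Omega)\varphi\,dx.
\end{split}
\end{align}
For $J_2$ we put $\fc_i:=0$, and for $J_1$
\[
\fc_i(s_i;v):=\int_{\Csf_i}(v^\eps-u_r)^2-(v^0-u_r)^2\,dx.
\]
This is a polynomial of degree at most two in $v$. All three objects involve only the $i$-th hole. We abbreviate $\|\cdot\|_i:=\|\cdot\|_{H^1(\Csf_i)}$.

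\begin{theorem}\label{thm:abstract}
Let $\mu\in(0,1)$ and $C_1>0$. There are $c_0,C>0$, depending also on $\mu$ and $C_1$, with the following property. Consider a configuration with $\gamma_*|\Usf|^{1/d}\le c_0$ and numbers $\tau_i\ge0$ such that, for every $i$:
\begin{itemize}
\item[(A1)] The maps $\fb_i,\fl_i,\fc_i$ belong to $s^d\Ca$, and for all $z\in\Cz$
\begin{gather*}
|\fb_i(z;v,\varphi)|\le C_1\|v\|_i\|\varphi\|_i,\qquad|\fl_i(z;\varphi)|\le C_1|\Csf_i|^{1/2}\|\varphi\|_i,\\
|\fc_i(z;v)|\le C_1(\|v\|_i^2+|\Csf_i|+\tau_i).
\end{gather*}
\item[(A2)] For all $z\in\Cz$ and all complex-valued $v\in H^1(\Csf_i)$,
\[
\Real\fb_i(z;v,\bar v)\ge-(1-\mu)\int_{\Csf_i}\beta_\Omega|\nabla v|^2\,dx-C_1\gamma_*\int_{\Csf_i}|v|^2+R_i^2|\nabla v|^2\,dx.
\]
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[(a)] The expansion \eqref{eq:series} holds and converges absolutely for $0<\eps_i<\theta R_i$. The polynomials $P_\nu$ do not depend on $\theta$ or the $R_i$, and they are constant for odd $d$. If $P_\nu\ne0$, then for each $i$ either $\nu_i=0$ and $P_\nu$ does not involve $\ln\eps_i$, or $\nu_i\ge d$ and $P_\nu$ has degree at most $\nu_i/d-1$ in $\ln\eps_i$.
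\item[(b)] For these $\eps$ and every $K\in\VN_0$,
\begin{equation}\label{eq:remainder}
\Big|J(\Omega_\eps)-J(\Omega)-\sum_{0<|\nu|\le K}\eps^\nu P_\nu(\ln\eps)\Big|\le C\,\Esf\,\frac{\rho^{K+1}}{1-\rho},
\end{equation}
where
\begin{align*}
\rho&:=\max_i\,s_i\max\{\theta^{-1},|\ln s_i|^{1/d}\}<1,\\
\Esf&:=|\Usf|+\|u_\Omega\|_{H^1(\Usf)}^2+\|p_\Omega\|_{H^1(\Usf)}^2+\sum_i\tau_i.
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
Write $u=u_\Omega$ and $p=p_\Omega$.

\emph{Step 1: real sizes.} Let $w$ equal $u_{\Omega_\eps}$ outside $\Usf$ and $(u_{\Omega_\eps})^0$ in each cell. Then $w-u_{\Omega_\eps}\in H^1_0(\Dsf)$, and in each cell $w^0=w$ and $w^\eps=u_{\Omega_\eps}$. Inserting \eqref{eq:def_b} into the weak forms of \eqref{eq:state} for $\Omega_\eps$ and $\Omega$ shows that $w\in u+H^1_\Gamma(\Dsf)$ solves
\begin{equation}\label{eq:w}
\fa(w-u,\varphi)+\sum_i\big(\fb_i(z_i;w,\varphi)+\fl_i(z_i;\varphi)\big)=0\qquad\text{for all }\varphi\in H^1_\Gamma(\Dsf).
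\end{equation}
Here $z_i=(s_i,s_i^d\ln s_i)$, and $z_i=0$ if $\eps_i=0$. Moreover,
\begin{equation}\label{eq:Phi}
J(\Omega_\eps)-J(\Omega)=\Phi(z),\qquad\Phi(z):=\Cj(w)-\Cj(u)+\sum_i\fc_i(z_i;w).
\end{equation}

\emph{Step 2: complex sizes.} For $z\in\Cz^n$ let $\fa_z:=\fa+\sum_i\fb_i(z_i)$. The cells are disjoint, so (A1) bounds $\fa_z$ independently of $n$. The embedding $H^1(\Dsf)\subset L^{2d/(d-1)}(\Dsf)$ and H\"older's inequality give $\int_\Usf|v|^2\le C|\Usf|^{1/d}\|v\|^2_{H^1(\Dsf)}$. Also $R_i^2\le C|\Usf|^{1/d}$. Summing (A2) therefore yields
\[
\Real\fa_z(v,\bar v)\ge\mu\,\fa(v,\bar v)-C\gamma_*|\Usf|^{1/d}\|v\|_{H^1(\Dsf)}^2\ge\frac\mu2\,\fa(v,\bar v),\qquad v\in H^1_\Gamma(\Dsf),
\]
if $c_0$ is small. By the Lax--Milgram lemma, \eqref{eq:w} has a unique solution $w(z)$ for every $z\in\Cz^n$. It is holomorphic in $z$, because inversion of operators is holomorphic. Hence $\Phi$ is holomorphic on $\Cz^n$.

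\emph{Step 3: a bound for $\Phi$.} We have $\fa_z(w-u,\varphi)=-\sum_i(\fb_i(z_i;u,\varphi)+\fl_i(z_i;\varphi))$. By (A1) and the Cauchy--Schwarz inequality,
\[
\|w-u\|^2_{H^1(\Dsf)}\le C\big(\|u\|^2_{H^1(\Usf)}+|\Usf|\big).
\]
The adjoint equation and \eqref{eq:w} with $\varphi=p$ give
\[
\Phi(z)=\sum_i\big(\fb_i(z_i;w,p)+\fl_i(z_i;p)+\fc_i(z_i;w)\big)+\tfrac12\Cj''(w-u,w-u).
\]
Thus $|\Phi|\le C\Esf$ on $\Cz^n$.

\emph{Step 4: the series.} The Taylor series of $\Phi$ converges absolutely on the polydisc $\Cz^n$. Substituting $\lambda_i=s_i^d\ln s_i$ and collecting the finitely many terms with the same power $\eps^\nu$ gives \eqref{eq:series}.

Let $z'$ be obtained from $z$ by setting $z_i=0$. Then
\[
\fa_z(w(z)-w(z'),\varphi)=-\fb_i(z_i;w(z'),\varphi)-\fl_i(z_i;\varphi).
\]
By (A1), $w(z)-w(z')$ is $s_i^d$ times a holomorphic function, and hence so is $\Phi(z)-\Phi(z')$. Every factor $s_i^j\lambda_i^k\ne1$ in the Taylor series of $\Phi$ therefore has $j\ge d$. Since $\nu_i=j+dk$, the assertions on degrees follow.

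For fixed real sizes, the function $t\mapsto\Phi\big((ts_i,t^ds_i^d\ln s_i)_{i=1}^n\big)$ is holomorphic and bounded by $C\Esf$ for $|t|<1/\rho$. Its $k$-th Taylor coefficient is $\sum_{|\nu|=k}\eps^\nu P_\nu(\ln\eps)$. Cauchy's estimate bounds this coefficient by $C\Esf\rho^k$, which proves (b).

Finally, replace $\eps$ by $t\eps$ in (b) and let $t\searrow0$. This gives an asymptotic expansion in the scale $t^k\ln^jt$, so each sum over $|\nu|=k$ is determined by $J$. The functions $\eps^\nu(\ln\eps)^{\nu'}$ are linearly independent. Hence $P_\nu$ does not depend on $\theta$ or the $R_i$.
\end{proof}

\begin{remark}
The coefficients can be computed recursively. Since $\fb_i(0)=0$, comparing powers of $z$ in \eqref{eq:w} shows that each Taylor coefficient of $w$ solves a problem for the unperturbed form $\fa$, with a right hand side that involves only coefficients of lower degree. Outside the cells, these coefficients are higher order analogues of the topological state derivatives of \cite{BMS,St}.
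\end{remark}

\section{One hole of complex size}\label{sec:onehole}

We now prepare the verification of (A1) and (A2). We fix one cell, drop its index, and assume $q\theta^d<1$.

\subsection{Scaling and radial solutions}

Let $(\beta^+,\gamma^+,f^+)$ be the coefficients around the hole and $(\beta^-,\gamma^-,f^-)$ those inside it, so that $\kappa=\beta^-/\beta^+$. Put
\[
a:=\frac{R^2\gamma^+}{\beta^+},\qquad F:=\frac{R^2f^+}{\beta^+},\qquad\delta:=\frac{R^2\max(\gamma_1,\gamma_2)}{\beta^+}.
\]
Let $(\tilde\beta,\tilde a,\tilde F)$ equal $(\kappa,R^2\gamma^-/\beta^+,R^2f^-/\beta^+)$ on $\omega$ and $(1,a,F)$ on $\VR^d\setminus\omega$. The functions $U^s:=v^\eps\circ T$ and $U^0:=v^0\circ T$ solve
\[
-\Div(\tilde\beta(x/s)\nabla U^s)+\tilde a(x/s)U^s=\tilde F(x/s),\qquad-\Delta U^0+aU^0=F\qquad\text{in }B.
\]
In this section $v$ denotes their common trace on $S$. With $Z:=U^s-U^0$ and, for $J_1$, $e:=U^0-u_r\circ T$, we have
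\begin{equation}\label{eq:scaled}
\fb+\fl=\beta^+R^{d-2}\langle\partial_nZ,\varphi\circ T\rangle,\qquad\fc=R^d\Cc,\qquad\Cc:=\int_BZ^2+2Ze\,dx.
\end{equation}
Here $\langle\cdot,\cdot\rangle$ is the bilinear pairing on $S$.

Let $\Pi_m$ be the projection onto the spherical harmonics of degree $m$, and let
\[
N_m:=2m+d-2,\qquad M:=\sum_mm\Pi_m,\qquad N:=\sum_mN_m\Pi_m.
\]
Thus $M$ is the Dirichlet-to-Neumann map of the Laplacian in $B$. We equip $H^\pm:=H^{\pm1/2}(S)$ with the norms $\|v\|_\pm:=\|(1+M)^{\pm1/2}v\|_{L^2(S)}$ and write $v^\perp:=v-\Pi_0v$.

In degree $m$, the radial equation for $-\Delta+a$ has the solutions $I_m$ and $I_mW_m$, where
\[
I_m(t):=t^m\phi_m(at^2),\qquad\phi_m(x):=\sum_{j\ge0}\frac{x^j}{4^jj!\,(m+\frac d2)_j},\qquad W_m(t):=\int_t^1\frac{dr}{r^{d-1}I_m(r)^2},
\]
and $(\cdot)_j$ is the rising factorial. Put $H(t):=\sum_mI_m(t)I_m(1)^{-1}\Pi_m$. The solution $\Ce v$ of the homogeneous equation with trace $v$ is given by $(\Ce v)(t\,\cdot)=H(t)v$ on $S$, and
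\[
U^0=\Ce v+U_*(|x|),\qquad U_*(t):=F\,\frac{\phi_0(a)-\phi_0(at^2)}{a\,\phi_0(a)}.
\]
For $a=0$ this means $U_*(t)=F(1-t^2)/(2d)$. The Taylor coefficients of $I_m(t)/I_m(1)$ are non-negative and sum to one, and $a$ ranges in a bounded interval. Therefore
\begin{equation}\label{eq:U0}
\|\Ce v\|_\Ch\le\|v\|_{L^2(S)},\qquad\|U^0\|_\Ch\le C(\|v\|_++R^2).
\end{equation}
Likewise $H(s)$ and $s^{-1}(1-\Pi_0)H(s)$, as operators on $H^\pm$, belong to $\Ca$ with norm at most one, and $\|H(s)-s^M\|_\Ca\le C\delta$.

\begin{lemma}\label{lem:radial}
Let $a\le\frac12$ and $h_m(t):=t^{m+d-2}I_m(t)W_m(t)$. Then
\[
h_m(t)=\sum_{k\ge0}h_{mk}t^k+\ln t\sum_{k\ge N_m}h'_{mk}t^k,\qquad\sum_k\big(|h_{mk}|+|h'_{mk}|\big)\le\frac C{1+m}.
\]
For $m\ge1$ the coefficients of $h_m-(1-t^{N_m})/N_m$ satisfy this bound with $Ca$ in place of $C$. If $d$ is even, only even $k$ occur. If $d$ is odd, then all $h'_{mk}$ vanish, and $h_{mk}=0$ for odd $k<N_m$.
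\end{lemma}

\begin{proof}
For complex $|x|\le1$ we have $|\phi_m(x)-1|\le e^{1/4}-1<0.3$. Hence $\phi_m(x)^{-2}=\sum_jc_{mj}x^j$ with $c_{m0}=1$ and $|c_{mj}|\le3$. Termwise integration gives
\[
t^{N_m}W_m(t)=\sum_{2j\ne N_m}c_{mj}a^j\,\frac{t^{2j}-t^{N_m}}{N_m-2j}-\sum_{2j=N_m}c_{mj}a^j\,t^{N_m}\ln t.
\]
Since $1+N_m\le(2+2j)\max(1,|N_m-2j|)$, the coefficients of the $j$-th term have total modulus at most $12(1+j)a^j/(1+N_m)$. For $m\ge1$ the term $j=0$ is $(1-t^{N_m})/N_m$. All assertions follow after multiplication by $\phi_m(at^2)$, whose non-constant coefficients sum to at most $Ca$.
\end{proof}

For $a\le\frac12$ we introduce the following operators from $H^-$ to $H^+$:
\[
G(s):=\sum_{m\ge0}\phi_m(as^2)h_m(s)\Pi_m,\qquad G^\perp:=(1-\Pi_0)G,\qquad G^0(s):=\sum_{m\ge1}\frac{1-s^{N_m}}{N_m}\Pi_m.
\]
We have $N_0=d-2$, and $N_m\ge d$ for $m\ge1$. So Lemma~\ref{lem:radial} and \eqref{eq:monomial} show that $G^\perp$ and $s^2G$ belong to $\Ca$, with
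\begin{equation}\label{eq:G}
\|G^\perp-G^0\|_\Ca\le C\delta,\qquad\|s^2G\|_\Ca\le C.
\end{equation}

\subsection{The inner problem}

For $y\in H^+$ and complex $|s|<1$ let $V=V(s,y)$ solve
\[
-\Div(\tilde\beta\nabla V)+s^2\tilde aV=s^2\tilde F\quad\text{in }B,\qquad V=y\quad\text{on }S.
\]
Let $\delta$ be small. By the Poincar\'e inequality and the Lax--Milgram lemma, $V$ is unique, affine in $y$ and holomorphic in $s^2$, and $\|V\|_{H^1(B)}\le C(\|y\|_++R^2)$. Let $\Sigma(s,y)\in H^-$ be the weak conormal derivative of $V$ on $S$ minus the corresponding quantity for $\omega=\emptyset$.

\begin{lemma}\label{lem:inner}
For small $\delta$ we have
\[
\Sigma(s,y)=\sigma y+s^2(\sigma_1(s)y+\eta(s)).
\]
Here $\sigma_1(s):H^+\to H^-$ and $\eta(s)\in H^-$ are holomorphic in $s^2$, with $\|\sigma_1\|\le C\delta$ and $\|\eta\|_-\le CR^2$. The operator $\sigma$ is real and symmetric, satisfies $\sigma\Pi_0=\Pi_0\sigma=0$, and as a quadratic form lies between $0$ and $(\kappa-1)M$.
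\end{lemma}

\begin{proof}
Use $V(0,\varphi)$ as the extension of a test function $\varphi\in H^+$. As $V(s,y)-V(0,y)\in H^1_0(B)$, the conormal derivative of $V(s,y)$ applied to $\varphi$ equals
\[
\int_B\tilde\beta\,\nabla V(0,y)\cdot\nabla V(0,\varphi)\,dx+s^2\int_B(\tilde aV(s,y)-\tilde F)V(0,\varphi)\,dx.
\]
This gives the decomposition and the bounds. The first integral is $\langle(M+\sigma)y,\varphi\rangle$, and it vanishes if $y$ or $\varphi$ is constant. Dirichlet's principle gives $\min(1,\kappa)M\le M+\sigma\le\max(1,\kappa)M$.
\end{proof}

\subsection{Positivity for complex sizes}

We shall see in Lemma~\ref{lem:flux} that, without lower order terms, the hole changes the Dirichlet-to-Neumann map of the cell from $M$ to $M+\Cb^0(s)$, where
\begin{equation}\label{eq:B0}
\Cb^0(s):=s^{d-2}s^M\sigma\,(1+G^0(s)\sigma)^{-1}s^M.
\end{equation}
The next lemma is the source of the condition $q\theta^d<1$. The operator $\Ct$ in its proof collects the generalized polarization tensors of $\omega$; see \cite{ADKL} for positivity properties and bounds of these tensors. The last step of the proof is a weighted form of the Cayley transform.

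\begin{lemma}\label{lem:positive}
For complex $|s|<\theta$ the operator $1+G^0(s)\sigma$ is invertible on $H^+$, with inverse bounded by $C$. Moreover,
\[
\Real\langle(M+\Cb^0(s))v,\bar v\rangle\ge\mu\langle Mv,\bar v\rangle\quad\text{for all }v\in H^+,\qquad\mu:=\frac12\,\frac{1-q\theta^d}{1+q\theta^d}.
\]
\end{lemma}

\begin{proof}
Since $\sigma\Pi_0=\Pi_0\sigma=0$, it suffices to work with functions of mean zero. On these let
\[
Q:=M(M+d-2)^{-1},\qquad L:=(NQ)^{1/2}.
\]
Then $\frac1{d-1}\le Q\le1$, the map $L$ is an isomorphism $H^+\to L^2$ and $L^2\to H^-$, and $M=L(1+Q)^{-1}L$.

As $N+\sigma\ge N-M\ge M$, we may define $\Ct:=N-N(N+\sigma)^{-1}N$. Inversion reverses the order of positive operators. By Lemma~\ref{lem:inner}, $\Ct$ therefore lies between $0$ and
\[
N-N^2(N+(\kappa-1)M)^{-1}=L\,\frac{\kappa-1}{1+\kappa Q}\,L.
\]
Hence $X:=L^{-1}\Ct L^{-1}$ is self-adjoint on $L^2$, and
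\[
\|X\|\le\frac{|\kappa-1|}{1+\kappa/(d-1)}\le q.
\]
The identity $\sigma=\Ct N^{-1}(N+\sigma)$ gives
\[
1+G^0\sigma=L^{-1}(1-s^NQX)L\,N^{-1}(N+\sigma).
\]
Since $\|s^NQX\|\le q\theta^d<1$, the first assertion follows. We also obtain
\[
\sigma(1+G^0\sigma)^{-1}=LX(1-s^NQX)^{-1}L.
\]
Put $X_s:=s^{d-2}s^MXs^M$, so that $\|X_s\|\le q\theta^d$. Using $s^N=s^Ms^{d-2}s^M$ in the Neumann series, we find
\[
\Cb^0(s)=LX_s(1-QX_s)^{-1}L.
\]

Let $\psi:=(1-QX_s)^{-1}Lv$ and $\psi':=X_s\psi$. Then $Lv=\psi-Q\psi'$, and hence $(1+Q)^{-1}Lv+\psi'=(1+Q)^{-1}(\psi+\psi')$. In the Hermitian product of $L^2(S)$ this gives
\begin{align*}
\langle(M+\Cb^0)v,\bar v\rangle&=\big(\psi+\psi',(1+Q)^{-1}(\psi-Q\psi')\big)\\
&=\frac12(\psi+\psi',\psi-\psi')+\frac12\Big(\psi+\psi',\frac{1-Q}{1+Q}(\psi+\psi')\Big).
\end{align*}
The last term is non-negative. So the real part is at least
\[
\tfrac12(\|\psi\|^2-\|\psi'\|^2)\ge\tfrac12(1-q^2\theta^{2d})\|\psi\|^2.
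\]
It remains to note that $\langle Mv,\bar v\rangle\le\|Lv\|^2\le(1+q\theta^d)^2\|\psi\|^2$.
\end{proof}

\subsection{The flux and the cost of one hole}

For real $0<s<\theta$ the function $Z$ solves $-\Delta Z+aZ=0$ in $\{s<|x|<1\}$ and vanishes on $S$. Hence there are spherical harmonics $\xi_m=\xi_m(s,v)$ of degree $m$ with
\begin{equation}\label{eq:annulus}
\Pi_mZ(t\,\cdot)=-I_m(t)W_m(t)\,\xi_m=-t^{2-d-m}h_m(t)\,\xi_m,\qquad s\le t\le1.
\end{equation}
Let $y:=U^s(s\,\cdot)|_S$, $n_0:=d$, and $n_m:=d+m-1$ for $m\ge1$.

\begin{lemma}\label{lem:flux}
There is $\delta_0>0$ such that the following holds for $\delta\le\delta_0$.
\begin{itemize}
\item[(a)] We have $y\in\Ca(H^+)$, and $\xi_m=s^{n_m}\Pi_m\hat\xi$ with $\hat\xi\in\Ca(H^-)$. Both $y$ and $\hat\xi$ are affine in $v$ and have norm at most $C(\|v\|_++R^2)$.
\item[(b)] We have $\partial_nZ=\Cb^0(s)v+\Cb^1(s)v+\Cb^2(s)$, where $\Cb^0,\Cb^1:H^+\to H^-$ and $\Cb^2\in H^-$ belong to $s^d\Ca$. Moreover, $\|\Cb^1\|_\Ca\le C\delta$ and $\|\Cb^2\|_\Ca\le CR^2$.
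\item[(c)] If $\delta=0$, then $\partial_nZ$ is log-free. If $d$ is even and $\omega=-\omega$, then $\partial_nZ$ and all $\xi_m$ are even.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s$ be real. In $B$ we have $U^s(s\,\cdot)=V(s,y)$. Let $\hat U$ solve $-\Delta\hat U+a\hat U=F$ in $B_s$ with the same trace as $U^s$. By \eqref{eq:annulus}, the component of degree $m$ of $\hat U-U^0$ is $-I_m(t)W_m(s)\xi_m$. The flux of $U^s$ is continuous across $\partial B_s$. So $\zeta:=\Sigma(s,y)$ is the difference between $s\partial_tU^s$, taken from outside, and $s\partial_t\hat U$ at $t=s$. This means
\[
\Pi_m\zeta=-sI_m(s)W_m'(s)\xi_m=s^{2-d}I_m(s)^{-1}\xi_m.
\]
Evaluating \eqref{eq:annulus} at $t=s$ and differentiating it at $t=1$, we obtain
\begin{equation}\label{eq:three}
\xi_m=s^{d-2}I_m(s)\Pi_m\zeta,\qquad y=H(s)v+U_*(s)-G(s)\zeta,\qquad\partial_nZ=s^{d-2}H(s)\zeta.
\end{equation}
By Lemma~\ref{lem:inner} the second identity reads
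\begin{equation}\label{eq:y}
(1+G^\perp\sigma+s^2G\sigma_1)\,y=H(s)v+U_*(s)-s^2G\eta.
\end{equation}

\emph{ad (a):} By \eqref{eq:G}, the operator in \eqref{eq:y} and the operator $1+G^\perp\sigma$ differ from $1+G^0\sigma$ by $O(\delta)$ in $\Ca$. For small $\delta$, Lemma~\ref{lem:positive} and a Neumann series show that both are invertible in $\Ca$, with inverses $(1+G^0\sigma)^{-1}+O(\delta)$. This proves the claim for $y$. Applying $1-\Pi_0$ to \eqref{eq:y} gives
\begin{equation}\label{eq:yperp}
(1+G^\perp\sigma)\,y^\perp=H(s)v^\perp-s^2G^\perp(\sigma_1y+\eta).
\end{equation}
Thus $y^\perp\in s\Ca$. Since $\zeta=\sigma y^\perp+s^2(\sigma_1y+\eta)$, the functions $s^{-1}\zeta^\perp$ and $s^{-2}\Pi_0\zeta$ belong to $\Ca(H^-)$, with norm at most $C(\|v\|_++R^2)$. The first identity in \eqref{eq:three} now gives the claim for $\xi_m$.

\emph{ad (b):} By the preceding step $H(s)\zeta\in s^2\Ca$, so $\partial_nZ\in s^d\Ca$. Formula \eqref{eq:B0} shows $\Cb^0\in s^d\Ca$. The part of $\partial_nZ$ that is linear in $v$ is given by the operator
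\[
s^{d-2}H(\sigma+s^2\sigma_1)(1+G^\perp\sigma+s^2G\sigma_1)^{-1}H=\Cb^0+O(\delta).
\]
The value at $v=0$ is $O(R^2)$ by (a).

\emph{ad (c):} If $\delta=0$, then $\sigma_1=0$ and $G^\perp=G^0$. By \eqref{eq:yperp} $y^\perp$ is log-free, and then so are $\zeta$ and $\partial_nZ$.

Now let $d$ be even and $\omega=-\omega$. The antipodal map $(-1)^M$ commutes with $G$, $\sigma$ and $\sigma_1$, and it fixes $\eta$ and $U_*$. These five objects are even in $s$, while $H(-s)=(-1)^MH(s)$. By \eqref{eq:y}, replacing $(s,\lambda)$ by $(-s,\lambda)$ multiplies $y$ and $\zeta$ by $(-1)^M$. The claim follows from \eqref{eq:three}.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $\delta\le\delta_0$ and $u_r\circ T\in\Ch$. Then $\Cc\in s^d\Ca$ and
\[
\|\Cc\|_\Ca\le C\big(\|v\|_+^2+R^4+\|u_r\circ T\|_\Ch^2\big).
\]
If $d$ is even and $\omega=-\omega$, then $\Cc$ is even.
\end{lemma}

\begin{proof}
By \eqref{eq:U0}, $e=\sum_je_j$ belongs to $\Ch$, with $\|e\|_\Ch\le C(\|v\|_++R^2)+\|u_r\circ T\|_\Ch$. We split $\Cc$ into three parts.

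\emph{The ball $B_s$.} Its contribution is $s^d\int_BZ(sx)(Z(sx)+2e(sx))\,dx$, where $Z(s\,\cdot)=V(s,y)-U^0(s\,\cdot)$. Both factors belong to $\Ca(L^2(B))$ with the required bounds, by \eqref{eq:dilation} and Lemma~\ref{lem:flux}(a).

For the other two parts we use an elementary fact. If $l\ne0$ is an integer and $k\in\{0,1,2\}$, then $\int_s^1t^{l-1}\ln^kt\,dt$ is a linear combination of $1$ and the functions $s^l\ln^{k'}s$, $k'\le k$, with coefficients bounded by $2/|l|$. We write $\hat\xi_m:=\Pi_m\hat\xi$.

\emph{The term $Z^2$ in the annulus.} Let $N_m':=2n_m-d=\max(N_m,d)$. By \eqref{eq:annulus} the contribution is
\[
s^d\sum_m\langle\hat\xi_m,\hat\xi_m\rangle\,g_m(s),\qquad g_m(s):=s^{N'_m}\int_s^1t^{1-N_m}h_m(t)^2\,dt.
\]
By Lemma~\ref{lem:radial}, the integrand is a sum of terms $t^{l-1}\ln^kt$ with $k\le2$ and $l\ge2+(k-1)N_m$, whose coefficients have total modulus at most $C(1+m)^{-2}$. The case $l=0$ forces $k=0$. It also forces $d$ to be even, since for odd $d$ the odd power $t^{N_m-2}$ does not occur in $h_m^2$. This case contributes a multiple of $s^{N_m'}\ln s$, and $N_m'\ge d$. In all other cases $N_m'+l\ge dk$, because $N_m'\ge N_m\ge d-2$ and $N_m'\ge d$. So \eqref{eq:monomial} gives $\|g_m\|_\Ca\le C(1+m)^{-2}$. The sum over $m$ converges in $\Ca$ and has norm at most $C\|\hat\xi\|^2_{\Ca(H^-)}$.

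\emph{The term $2Ze$ in the annulus.} We have $\Pi_me_j=0$ unless $j-m\in\{0,2,4,\dots\}$. Summing over such pairs, the contribution is
\[
-2\sum_{m,j}s^{n_m}\langle\hat\xi_m,\Pi_me_j\rangle\int_s^1t^{j-m+1}h_m(t)\,dt.
\]
The integrand consists of terms $t^{l-1}\ln^kt$ with $k\le1$ and $l\ge j-m+2$. If $k=1$, then $l\ge N_m+2\ge d$. So the integral belongs to $\Ca$, with norm at most $C(1+m)^{-1}(j-m+2)^{-1}$. Recall that $n_m\ge d$. The Cauchy--Schwarz inequality, first in $j$ and then in $m$, shows that the sum divided by $s^d$ converges in $\Ca$, with norm at most $C\|\hat\xi\|_{\Ca(H^-)}\|e\|_\Ch$.

Finally, let $d$ be even and $\omega=-\omega$. In the first part, replacing $s$ by $-s$ reflects the integrand in the origin and leaves the integral unchanged. In the other two parts the $\xi_m$ are even, and so are all exponents $l$.
\end{proof}

\subsection{The special case of a jump in the source only}

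For the equation of \cite{St} the restriction on $\delta$ can be removed.

\begin{lemma}\label{lem:source}
Let $\beta_1=\beta_2$ and $\gamma_1=\gamma_2$. Then Lemma~\ref{lem:flux}(b), with $\Cb^0=\Cb^1=0$, and Lemma~\ref{lem:cost} hold without the assumption $\delta\le\delta_0$. The flux $\partial_nZ$ is log-free, and it is even if $d$ is even and $\omega=-\omega$.
\end{lemma}

\begin{proof}
Let $\Cg_a$ be the inverse of $-\Delta+a$ in $B$ with zero Dirichlet data. Then $Z=c\,\Cg_a\chi$, where $c:=R^2(f^--f^+)/\beta^+$ and $\chi$ is the characteristic function of $s\omega$.

We first show that $\Cg_a$ is bounded on $\Ch$. This space has the orthonormal basis $t^jY$, where $Y$ runs through an orthonormal basis of spherical harmonics, $m$ is the degree of $Y$, and $j-m\in\{0,2,\dots\}$. We have
\[
\Cg_0(t^jY)=\frac{(t^m-t^{j+2})\,Y}{(j-m+2)(j+m+d)}.
\]
The block belonging to $Y$ has Hilbert--Schmidt norm at most $C/(1+m)$, so $\Cg_0$ is compact on $\Ch$. The operator $1+a\Cg_0$ is injective on $L^2(B)\supset\Ch$. By the Fredholm alternative $\Cg_a=(1+a\Cg_0)^{-1}\Cg_0$ is bounded on $\Ch$, uniformly for bounded $a\ge0$.

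By \eqref{eq:dilation}, the functional $\fm(s):e\mapsto\int_{s\omega}e\,dx$ is a log-free element of $s^d\Ca(\Ch')$. It is even if $d$ is even and $\omega=-\omega$. Green's formula gives
\[
\langle\partial_nZ,\varphi\rangle=-c\,\fm(s)\Ce\varphi,\qquad\int_BZe\,dx=c\,\fm(s)\Cg_ae,\qquad\int_BZ^2\,dx=c^2\int_{s\omega}\Cg_a^2\chi\,dx.
\]
Only the last integral needs further discussion.

By the series expansions of the Bessel functions, $-\Delta+a$ has a fundamental solution
\[
E_1(x)=|x|^{2-d}A(a,|x|^2)+\tilde A(a,|x|^2)\ln|x|,
\]
where $A$ and $\tilde A$ are entire and $\tilde A=0$ for odd $d$. The function $E_2:=-\partial_aE_1$ has the same form and solves $(-\Delta+a)E_2=E_1$. Let $\Cs_1,\Cs_2$ be the single layer potentials on $S$ with these kernels. Their traces are bounded operators on $L^2(S)$, because the kernels are weakly singular. In $B$ we have
\[
\Cs_1\varphi=\Ce(\Cs_1\varphi|_S),\qquad\Cs_2\varphi=\Cg_a\Cs_1\varphi+\Ce(\Cs_2\varphi|_S).
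\]
So both map $L^2(S)$ boundedly into $\Ch$. The traces $\psi_k:=(E_k*\chi)|_S$ satisfy $\langle\psi_k,\varphi\rangle=\fm(s)\Cs_k\varphi$, and hence $\psi_k\in s^d\Ca(L^2(S))$. Since $\Cg_a^2\chi=E_2*\chi-\Ce\psi_2-\Cg_a\Ce\psi_1$, we get
\[
\int_{s\omega}\Cg_a^2\chi\,dx=s^{2d}\int_\omega\int_\omega E_2(s(x-x'))\,dx\,dx'-\fm(s)(\Ce\psi_2+\Cg_a\Ce\psi_1).
\]
The first term is a combination of $s^{d+2}$, $s^{2d}$ and, for even $d$, $s^{2d}\ln s$. Its coefficients are entire in $s^2$ and bounded for $|s|\le1$, uniformly in $\omega$. The second term belongs to $s^{2d}\Ca$. This gives the stated bounds and parity.
\end{proof}

\section{Taylor-like series of cost functionals with multiple holes}

\subsection{Convergence of the series}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $J\in\{J_1,J_2\}$ and $\theta\in(0,1]$. There are $c_0,C>0$, depending only on $\Dsf$, $\Gamma$, $\theta$ and the numbers $\beta_j,\gamma_j,f_j$, with the following property. Let $\Omega\subset\Dsf$ be open and consider any configuration with
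\[
q\,\theta^d<1,\qquad\gamma_*|\Usf|^{1/d}\le c_0,
\]
where $q$ and $\gamma_*$ are given by \eqref{eq:q}. For $J_1$ assume $u_r\circ T_i\in\Ch$ for all $i$ and put $\tau_i:=R_i^d\|u_r\circ T_i\|_\Ch^2$. For $J_2$ put $\tau_i:=0$.
\begin{itemize}
\item[(a)] All conclusions of Theorem~\ref{thm:abstract} hold. In particular, the series \eqref{eq:series} converges absolutely to $J(\Omega_\eps)$ for $0<\eps_i<\theta R_i$, and the remainder after any order $K$ satisfies \eqref{eq:remainder}.
\item[(b)] No logarithms occur if $d$ is odd, or if $J=J_2$ and $\gamma_*=0$. If $d$ is even and $\omega_i=-\omega_i$, then only even $\nu_i$ occur.
\item[(c)] The derivatives of Definition~\ref{def:DkJ} exist for all $k\le n$ and are symmetric. If $\nu_i=d$ for $i\in\{i_1,\dots,i_k\}$ and $\nu_i=0$ otherwise, then
\[
P_\nu=|\omega_{i_1}|\cdots|\omega_{i_k}|\,D^kJ(\Omega)(x_{i_1},\dots,x_{i_k}).
\]
\end{itemize}
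\end{theorem}

\begin{proof}
\emph{ad (a):} The number $q$ takes one of at most two values determined by $\beta_1$, $\beta_2$ and $d$. So the constants of Section~\ref{sec:onehole} have the stated dependence. If only the source jumps, we use Lemma~\ref{lem:source}. Otherwise $\delta\le C\gamma_*R_i^2\le Cc_0$ in every cell, and Lemmas~\ref{lem:flux} and~\ref{lem:cost} apply when $c_0$ is small. In both cases $\|\Cb^1\|_\Ca\le C\gamma_*R_i^2$.

For $v\in H^1(\Csf_i)$ let $\hat v:=(v\circ T_i)|_S$. Dirichlet's principle and the trace theorem give
\[
R_i^{d-2}\langle M\hat v,\overline{\hat v}\rangle\le\int_{\Csf_i}|\nabla v|^2\,dx,\qquad R_i^d\|\hat v\|_+^2\le C\int_{\Csf_i}|v|^2+R_i^2|\nabla v|^2\,dx.
\]
By \eqref{eq:scaled},
\[
\fb_i=\beta^+R_i^{d-2}\langle(\Cb^0+\Cb^1)\hat v,\hat\varphi\rangle,\qquad\fl_i=\beta^+R_i^{d-2}\langle\Cb^2,\hat\varphi\rangle,\qquad\fc_i=R_i^d\Cc\quad\text{for }J_1.
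\]
Since $\Cb^0\Pi_0=\Pi_0\Cb^0=0$, the term with $\Cb^0$ is controlled by the first of the two inequalities. All other terms are controlled by the second. This proves (A1). Lemma~\ref{lem:positive} gives $\Real\langle\Cb^0\hat v,\overline{\hat v}\rangle\ge-(1-\mu)\langle M\hat v,\overline{\hat v}\rangle$, and the same two inequalities yield (A2). So Theorem~\ref{thm:abstract} applies.

\emph{ad (b):} The solution of \eqref{eq:w} is unique. Therefore $w$ and $\Phi$ are independent of $\lambda_i$, or even in $s_i$, whenever $\fb_i$, $\fl_i$ and $\fc_i$ are. The claim follows from the definition of $\Ca$ and Lemmas~\ref{lem:flux}(c), \ref{lem:cost} and~\ref{lem:source}.

\emph{ad (c):} By Step 4 in the proof of Theorem~\ref{thm:abstract}, the function $s_i^{-d}(\Phi-\Phi|_{z_i=0})$ is holomorphic. Its limit as $\eps_i\searrow0$ is the coefficient of $s_i^d\lambda_i^0$ in $\Phi$. This coefficient has the same divisibility property in the remaining variables. Repeating the argument extracts $P_\nu$, whatever the order of the indices.
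\end{proof}

Note that $\Esf$ is bounded independently of the configuration for $J_2$, and for $J_1$ with an entire target.

\begin{corollary}\label{cor:touch}
Let $J=J_2$, or let $J=J_1$ with an entire target. Assume $d=2$, or $d\ge3$ and $\kappa_i<2(d-1)/(d-2)$ for all $i$. Let $c_0$ be the constant of Theorem~\ref{thm:main} for $\theta=1$. Then the series \eqref{eq:series} converges absolutely to $J(\Omega_\eps)$ whenever the closed balls $\overline{B_{\eps_i}(x_i)}$ are pairwise disjoint, lie in $\Dsf\setminus\partial\Omega$, and satisfy $\gamma_*(\sum_i|B_{\eps_i}|)^{1/d}<c_0$.
\end{corollary}

\begin{proof}
The assumption on $d$ and the $\kappa_i$ is equivalent to $q<1$. Apply Theorem~\ref{thm:main} with $\theta=1$ and $R_i$ slightly larger than $\eps_i$.
\end{proof}

\subsection{Optimality of the radius}

\begin{theorem}\label{thm:sharp}
Let $d\ge3$, $\beta_2=1$ and $\beta_1=\kappa>2(d-1)/(d-2)$. Let $\Dsf=B$, $\Omega=\emptyset$, $\gamma_j=f_j=0$, $g=u_r=0$, and let $h$ be the first coordinate function. Consider the single hole $B_\eps$ in the cell $B$, so that $q>1$. For every $\theta\in(q^{-1/d},1)$ there is a non-empty Dirichlet boundary $\Gamma$ for which the series \eqref{eq:series} of $J_2$ diverges at $\eps=\theta$.
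\end{theorem}

\begin{proof}
For $\omega=B$ we have $\sigma=(\kappa-1)M$, and \eqref{eq:B0} becomes
\[
\Cb^0(s)=\sum_{m\ge1}\frac{N_mk_ms^{N_m}}{1-k_ms^{N_m}}\,\Pi_m,\qquad k_m:=\frac{(\kappa-1)m}{\kappa m+m+d-2}\in(0,1).
\]
Note that $q=(d-1)k_1$. Let $\mathcal O$ be the space of odd functions in $H^+$, with scalar product $\langle Mv,\bar\varphi\rangle$. The operator $\mathcal K(s):=M^{-1}\Cb^0(s)$ is compact on $\mathcal O$, holomorphic for $|s|<1$, and zero at $s=0$.

For small $\alpha>0$ let $\Gamma=\Gamma_\alpha$ be the union of two antipodal spherical caps of radius $\alpha$ with fixed centres. Let $\Psf_\alpha$ be the orthogonal projection of $\mathcal O$ onto the functions that vanish on $\Gamma_\alpha$. Points have zero $H^1$ capacity, so $\Psf_\alpha\to\Psf_0:=1$ strongly as $\alpha\to0$.

By symmetry the state is odd. Since $Mh=h$, its trace $v_\alpha$ at $s=\eps$ solves
\[
(1+\Psf_\alpha\mathcal K(s))\,v_\alpha(s)=\Psf_\alpha h,
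\]
and $J_2(\Omega_\eps)=j_\alpha(\eps)$ with $j_\alpha:=\langle v_\alpha,v_\alpha\rangle$. By the analytic Fredholm theorem \cite[Theorem~VI.14]{RS}, the inverse of the identity plus a holomorphic family of compact operators on a connected open set is meromorphic if it exists at one point. Hence $j_\alpha$ extends meromorphically to $|s|<1$. For $\alpha=0$ we recover Maxwell's formula for a coated sphere:
\[
j_0(s)=\langle h,h\rangle\Big(\frac{1-k_1s^d}{1+qs^d}\Big)^2.
\]
This function has a double pole at a point $s_0$ with $|s_0|=q^{-1/d}$.

Choose a small closed disc around $s_0$ inside $\{|s|<\theta\}$, containing no other pole of $j_0$, such that $1+\mathcal K$ is invertible on its boundary. By compactness, $\Psf_\alpha\mathcal K\to\mathcal K$ in norm, uniformly on this circle. Hence $j_\alpha\to j_0$ uniformly there. Since $\oint(s-s_0)j_0(s)\,ds\ne0$, the function $j_\alpha$ has a pole in the disc for small $\alpha$. Its Taylor series at $0$, which is the series \eqref{eq:series}, therefore has radius of convergence less than $\theta$.
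\end{proof}

\subsection{Relation to the second order expansion}

Let all shapes have positive measure, and take $K=2d$ in Theorem~\ref{thm:main}. Writing $P_{i,k}$ for $P_\nu$ with $\nu_i=k$ and all other entries zero, we obtain
\begin{align}\label{eq:second}
\begin{split}
J(\Omega_\eps)={}&J(\Omega)+\sum_i|\eps_i\omega_i|\,DJ(\Omega)(x_i)+\sum_i\sum_{k=d+1}^{2d}\eps_i^kP_{i,k}(\ln\eps_i)\\
&+\sum_{i<j}|\eps_i\omega_i|\,|\eps_j\omega_j|\,D^2J(\Omega)(x_i,x_j)+\mathcal R,\qquad|\mathcal R|\le C\Esf\,\frac{\rho^{2d+1}}{1-\rho}.
\end{split}
\end{align}
Here $P_{i,k}$ is constant for $k<2d$, and $P_{i,2d}$ has degree at most one. For a fixed configuration, $\mathcal R=o(\sum_i|B_{\eps_i}|^2)$. So \eqref{eq:second} extends the second order expansion of \cite{St} to \eqref{eq:state}.

For $d=2$, $\gamma_*=0$ and shapes with $\omega_i=-\omega_i$, the proof of Theorem~\ref{thm:main}(b) shows more. Both $J_2(\Omega_\eps)$ and the trace of $u_{\Omega_\eps}$ on $\partial\Dsf$ are holomorphic functions of the hole volumes. The product and chain rules found in \cite{St} at second order therefore hold for $J_2$ at every order.

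When only the source jumps, a rough target affects only an explicit sum of one-hole terms.

\begin{corollary}\label{cor:rough}
Let $\beta_1=\beta_2$, $\gamma_1=\gamma_2$ and $u_r\in L^2(\Dsf)$. Let $c_i$ be the value of the source inside the $i$-th hole minus its value around it. For every configuration and all $0<\eps_i<R_i$,
\[
J_1(\Omega_\eps)=J_1(\Omega)-\sum_ic_i\int_{x_i+\eps_i\omega_i}p_\Omega\,dx+\sum_{\nu\ne0}\eps^\nu P_\nu(\ln\eps).
\]
The last series does not depend on $u_r$ and converges absolutely. Its remainder after order $K$ is at most $C(|\Usf|+\|u_\Omega\|^2_{H^1(\Usf)})\rho^{K+1}/(1-\rho)$, where $\rho$ is formed with $\theta=1$.
\end{corollary}

\begin{proof}
The adjoint equation gives
\[
J_1(\Omega_\eps)-J_1(\Omega)=-\sum_ic_i\int_{x_i+\eps_i\omega_i}p_\Omega\,dx+\int_\Dsf(u_{\Omega_\eps}-u_\Omega)^2\,dx.
\]
The last integral is the functional $J_1$ with target $u_\Omega$, whose adjoint state is zero. By \eqref{eq:U0} this target is admissible, with $\tau_i\le C(\|u_\Omega\|_i^2+|\Csf_i|)$. Since $q=\gamma_*=0$, Theorem~\ref{thm:main} applies with $\theta=1$.
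\end{proof}

\begin{remark}
Expanding the integrals of $p_\Omega$ requires regularity of $u_r$. For $d=3$, $\omega_1=B$ and $c_1\ne0$, adding $|x-x_1|^{1/2}$ to the target adds a non-zero multiple of $|x-x_1|^{5/2}$ to the local expansion of $p_\Omega$. This produces a term of exact order $\eps_1^{11/2}$ in $J_1$. The remainder $o(\eps_1^6)$ in \cite[Theorem~5.2(b)]{St} therefore needs more than $u_r\in H^1(\Dsf)\cap C(\Dsf)$.
\end{remark}

\begin{example}
The logarithms cannot be omitted for $J_1$. Let $d=2$, $\Dsf=B$, $\Gamma=S$, $\Omega=\emptyset$, $u_r=0$ and $\gamma_j=0$, and insert the hole $B_\eps$.
\begin{itemize}
\item[(a)] Let $\beta_j=1$, $f_1=1$ and $f_2=g=0$. The state is $-\frac{\eps^2}2\ln\max(|x|,\eps)+\frac14(\eps^2-|x|^2)_+$, and
\[
J_1(\Omega_\eps)=\frac\pi8\eps^4+\frac\pi8\eps^6\ln\eps-\frac{5\pi}{48}\eps^6.
\]
So the planar Taylor expansion of $J_1$ in the volumes does not in general continue to third order without a logarithm.
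\item[(b)] Let $\beta_1=\kappa$, $\beta_2=1$, $f_j=0$, and let $g$ be the first coordinate function. With $k=(\kappa-1)/(\kappa+1)$, the state outside the hole is $(1-k\eps^2)^{-1}(1-k\eps^2|x|^{-2})g$. Hence $J_1(\Omega_\eps)$ contains the term $-\pi k^2\eps^4\ln\eps$. A jump of the conductivity can thus produce a logarithm already at second order.
\end{itemize}
\end{example}

\section*{Conclusion}

Under the assumptions of Theorem~\ref{thm:main}, the second order expansion with multiple holes is the beginning of a convergent series. This remains true when all three coefficients of the equation jump, in every dimension and for measurable hole shapes. The best radius valid for all data, relative to the cells, is $\min\{1,q^{-1/d}\}$, and a single ball is already extremal.

Some questions remain. We have not optimised the volume condition used when $\gamma_*>0$. For a particular configuration the domain of convergence may be larger than the universal one. The proof also relies on a linear equation and a quadratic cost, and we make no claim for nonlinear problems.

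\end{document}
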